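\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\pfn{p_{\mathrm{fn}}}
\newcommand\pfp{p_{\mathrm{fp}}}
\newcommand\Tfn{T_{\mathrm{fn}}}
\newcommand\Tfp{T_{\mathrm{fp}}}
\newcommand\sens{\mathrm{sens}}
\newcommand\spec{\mathrm{spec}}
\newcommand\Prob{\mathbb P}
\newcommand\E{\mathbb E}
\newcommand\one{\mathbf 1}
\newcommand\cE{\mathcal E}
\newcommand\cP{\mathcal P}
\newcommand\cS{\mathcal S}
\DeclareMathOperator\Var{Var}
\DeclareMathOperator\Bin{Bin}

\title[Fluctuations of noisy one-stage group testing]{Sharp variances and limit laws for noisy one-stage group testing}
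\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60F05, 05B05, 92D30, 94A12}
\keywords{Group testing, multipools, sensitivity, specificity, central limit theorem, cumulants}

\begin{document}

\begin{abstract}
Schumacher and T\"aufer computed the sensitivity and specificity of the NCOMP decoder on multipools, that is, on regular designs in which two items share at most one pool. For noiseless COMP they also bounded the variance of the numbers of positive and false positive results from above.

We determine the fluctuations of these numbers, and of the number of false negatives, on every multipool and in the presence of noise. We give a formula for the variance with an explicit error term for all parameters. Suppose that the pool size $q$ is large and of the order of the inverse prevalence, that sensitivity and specificity are bounded away from zero, and that each item lies in $2\le m=o(q/\log q)$ pools. Then the formula is asymptotically exact, each error count is asymptotically normal or Poisson according as its mean diverges or converges, and in the normal case the observed sensitivity or specificity obeys a central limit theorem. The condition on $m$ is sharp: at the order $q/\log q$ the formula can fail and lognormal limits appear.
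\end{abstract}

\maketitle

\section{Introduction}

In one-stage group testing, each of $n$ samples is distributed over $m$ pools of size $q$, and all pools are tested at once. The decoder NCOMP$(\delta)$ reports a sample as positive if at most $\delta$ of its pools are negative. The case $\delta=0$ is called COMP \cite{KS64,CCJS11}. We consider \emph{multipools}, in which two samples never meet twice, and samples which are infected independently with probability $\rho$.

For this setting, with a noise model motivated by PCR tests, Schumacher and T\"aufer \cite{ST20} found the sensitivity and the specificity, and hence the expected numbers of positive, false positive and false negative results. We pass from these expectations to the distributions.

\subsection{Motivation: judging a single run}

Sensitivity and specificity describe an average over many runs. Within one run the errors are correlated, because a few additional infected samples affect many pools. A laboratory which reserves capacity for confirmatory tests, or which wants to recognise an abnormal run, needs to know how far the number $T$ of positive results and the numbers $\Tfp$ and $\Tfn$ of false positives and false negatives deviate from their means. It is suggested in \cite{ST20} that $\Tfp$ is heavy tailed and that information on its higher moments would be useful.

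\subsection{Earlier work on the number of errors}

For noiseless COMP and $\xi=1-(1-\rho)^{q-1}$, the Efron--Stein inequality gives \cite[Theorem 13]{ST20}
\begin{equation}\label{eq:ST}
 \Var[\Tfp]\le nmq\rho(1-\rho)\bigl(\xi^m+m(q-1)(1-\xi)\xi^{m-1}\bigr),
\end{equation}
and the same bound for $\Var[T]$ with the summand $\xi^m$ replaced by $1-\xi^m$. We know of no sharper result for general multipools.

More is known for noiseless tests if one averages over a random design. Hwang and Liu \cite{HL04} derived distribution functions for the number of unresolved items in several random designs. For Bernoulli designs, Yu, Daly and Johnson \cite{YDJ22} computed all factorial moments of $\Tfp$ and proved a negative binomial approximation. They use that $\Tfp$ is binomial given the number of negative tests, which has no counterpart for a fixed design. Tan, Tan and Scarlett \cite{TTS22} proved error rates and concentration bounds for random doubly regular designs, and Ben Yacoub, Liva, Paolini and Chiani \cite{BLPC25} computed average enumerators of error patterns for ensembles of sparse designs. For the field as a whole see \cite{AJS19}.

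\subsection{Fluctuations on a fixed design}

Our results hold for each individual multipool, with noise, and for NCOMP as well as COMP. The main difficulty is that the dependence is not sparse. In the designs with $n=q^2$ constructed in \cite{ST20}, the results of any two items depend on a common item as soon as $m\ge2$. The central limit theorem for dependency graphs \cite{Jan88} is therefore of no help.

For the variance we use the Hoeffding decomposition \cite{Hoe48} and count how many items can contribute to the same component. For the limit laws we bound all cumulants by sums over trees. The idea of such bounds comes from cluster expansions \cite{Pen67} and also underlies F\'eray's weighted dependency graphs \cite{Fer18}. To reach the optimal range of $m$, we combine it with hypercontractivity and level-$k$ inequalities, see \cite{AG76,OD14}.

Section~\ref{sec:results} fixes the notation and states the results. The variance is treated for finite parameters in Section~\ref{sec:variance} and asymptotically in Section~\ref{sec:asymptotics}. Section~\ref{sec:cumulants} proves the normal and Poisson limits, and Section~\ref{sec:lognormal} the lognormal limit.

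\section{Notation and results}\label{sec:results}

\subsection{Notation}

\begin{definition}[\cite{ST20}]
An \emph{$(n,q,m)$-multipool}, where $q\ge2$, is a family of $q$-element subsets of $\{1,\dots,n\}$, called pools, such that every item lies in exactly $m$ pools and two items lie in at most one common pool.
\end{definition}

There are $nm/q$ pools, and each meets $q(m-1)$ others. Hence $n\ge q^2/2$ if $m\ge2$.

The states $X_1,\dots,X_n$ are independent with $\Prob(X_j=x)=\pi_x$, where $\pi_1=\rho\in(0,1)$ and $\pi_0=1-\rho$. Let $\pfp,\pfn\in[0,1)$. Given the states, pools are tested independently, and a pool with $k$ infected items is negative with probability $(1-\pfp)\pfn^k$, where $0^0=1$. We realise this with independent uniform variables $U_a\in[0,1)$ and put
\[
 W_a=\one\bigl\{U_a<(1-\pfp)\pfn^{\sum_{j\in a}X_j}\bigr\},\qquad
 N_j=\sum_{a\ni j}W_a,\qquad Z_j=\one\{N_j\le\delta\}.
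\]
Thus $W_a$ indicates a negative pool, and $Z_j$ is the result of NCOMP$(\delta)$, $0\le\delta<m$. Set
\[
 \alpha=1-(1-\pfn)\rho,\qquad \gamma_k=(1-\pfp)\alpha^{q-k},\qquad \beta_x=\pfn^x\gamma_1 .
\]
Given $X_j=x$, the variables $W_a$ with $a\ni j$ are independent with mean $\beta_x$. This is the content of \cite[Theorem 5]{ST20}:
\[
 p_0:=1-\spec=\Prob(\Bin(m,\beta_0)\le\delta),\qquad
 p_1:=1-\sens=\Prob(\Bin(m,\beta_1)>\delta).
\]
We write $P_x=\pi_xp_x$ and $\ell_x=\log(e/p_x)$. The counts
\[
 T=\sum_jZ_j,\qquad \Tfp=\sum_j(1-X_j)Z_j,\qquad \Tfn=\sum_jX_j(1-Z_j)
\]
satisfy $\E[\Tfp]=nP_0$ and $\E[\Tfn]=nP_1$. Let $n_x$ be the number of items in state $x$, and let $S_0=\Tfp-p_0n_0$ and $S_1=\Tfn-p_1n_1$. The \emph{observed} specificity and sensitivity are
\[
 \widehat{\spec}=1-\frac{\Tfp}{n_0}=\spec-\frac{S_0}{n_0},\qquad
 \widehat{\sens}=1-\frac{\Tfn}{n_1}=\sens-\frac{S_1}{n_1},
\]
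defined arbitrarily if the denominator vanishes.

Each of $T,\Tfp,\Tfn,S_0,S_1$ has the form
\begin{equation}\label{eq:F}
 F=\sum_{j=1}^nf_j,\qquad f_j=g_{X_j}(N_j),\qquad g_0,g_1\colon\{0,\dots,m\}\to\mathbb R .
\end{equation}
With $\Delta g(y)=g(y+1)-g(y)$, define
\begin{equation}\label{eq:w}
 b_{k,x}=\E\bigl[\Delta^kg_x(\Bin(m-k,\beta_x))\bigr],\qquad
 w_{k,x}=\binom mk\bigl(\beta_x(1-\beta_x)\bigr)^kb_{k,x}^2 .
\end{equation}
Abbreviate $\mu_x=b_{0,x}$, $b_x=b_{1,x}$ and $D=-(q-1)(1-\pfn)\gamma_2\sum_x\pi_x\pfn^xb_x$. Our formula for the variance per item is $v=v(F)=v_1+v_2+v_3$, where
\begin{align*}
 v_1&=\rho(1-\rho)(\mu_1-\mu_0+mD)^2,\\
 v_2&=\sum_x\pi_xw_{1,x}-m\rho(1-\rho)D^2\\
 &\qquad+m(q-1)\sum_{x,y}\pi_x\pi_yb_xb_y\bigl(\gamma_2\pfn^{x+y}(1-\beta_x-\beta_y)+\beta_x\beta_y\bigr),\\
 v_3&=\sum_{k=2}^m\sum_x\pi_xw_{k,x}.
\end{align*}
The three terms are non-negative. They will account for single items, single pools, and several pools through one item.

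\subsection{Results}

We begin with an estimate for arbitrary parameters.

\begin{theorem}\label{thm:finite}
Let $F$ be as in \eqref{eq:F}. Put $u=\min\{1,m/(q-1)\}$ and
\[
 \varepsilon=\sum_{k=2}^mu^{k-1}\Bigl[2m(q-1)\Bigl(\sum_x\pi_x\sqrt{w_{k,x}}\Bigr)^2+k(1+q\rho)\sum_x\pi_xw_{k,x}\Bigr].
\]
Then, on every $(n,q,m)$-multipool,
\begin{equation}\label{eq:finite}
 \bigl|\sqrt{\Var[F]/n}-\sqrt v\bigr|\le3\sqrt\varepsilon
\end{equation}
and
\begin{equation}\label{eq:crude}
 nv_1\le\Var[F]\le n\bigl(m(q-1)+1\bigr)\Var[f_1].
\end{equation}
\end{theorem}

For small pools $\varepsilon$ may exceed $v$. We next consider large pools whose size is adapted to the prevalence.

\begin{definition}
Fix $\pfp,\pfn\in[0,1)$ and $K>1$. A sequence of multipools, prevalences and thresholds is \emph{balanced} if
\[
 q\to\infty,\qquad K^{-1}\le q\rho\le K,\qquad 2\le m=o(q),\qquad \sens,\spec\ge K^{-1}.
\]
\end{definition}

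No condition is placed on $n$. The symbols $\lesssim$, $\asymp$ and $O$ refer to large $q$, with constants depending only on $K,\pfp,\pfn$. If $\pfn=0$, then $\Tfn=S_1=0$, and the claims about these two statistics are to be omitted. The claims about $\Tfp$ and $S_0$ do not use the bound on $\sens$, and those about $\Tfn$ and $S_1$ do not use the bound on $\spec$.

\begin{theorem}\label{thm:variance}
Consider a balanced sequence with $m=o(q/\log q)$. For each $F\in\{T,\Tfp,\Tfn,S_0,S_1\}$,
\[
 \Var[F]=nv(F)\Bigl(1+O\Bigl(\sqrt{\tfrac{m\log q}q}\Bigr)\Bigr).
\]
Moreover,
\[
 \Var[\Tfp]\asymp nP_0(1+mq\ell_0P_0),\qquad \Var[\Tfn]\asymp nP_1(1+mq\ell_1P_1),
\]
and $\Var[T]\asymp n\rho+\Var[\Tfp]+\Var[\Tfn]$.
\end{theorem}

\begin{remark}
For noiseless COMP, the bounds of \cite{ST20} follow from \eqref{eq:crude} and the Efron--Stein inequality for $f_1$. Theorem~\ref{thm:variance} gives the true order
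\[
 \Var[\Tfp]\asymp n\xi^m(1+m^2q\xi^m),
\]
so \eqref{eq:ST} is too large by a factor of order $\min\{\xi^{-m},m^2q\}$. For example, let $n=q^2$, $\rho=(\log2)/q$ and $m=\lceil\log_2q\rceil$, so that false and true positives are comparably frequent. Then the variance has order $q\log^2q$, whereas \eqref{eq:ST} has order $q^2\log^2q$.

Since $v$ does not depend on the design, no choice among the multipools with given parameters can lower the variance to leading order in this range.
\end{remark}

Our main result describes the distributions. Let $G$ be a standard normal variable.

\begin{theorem}\label{thm:limit}
Consider a balanced sequence with $m=o(q/\log q)$. The following limits hold in distribution.
\begin{enumerate}
\item[(a)] $(T-\E[T])/\sqrt{nv(T)}\to G$.
\item[(b)] If $\E[\Tfp]\to\infty$, then
\[
 \frac{\Tfp-\E[\Tfp]}{\sqrt{nv(\Tfp)}}\to G\qquad\text{and}\qquad
 (1-\rho)\sqrt{\frac n{v(S_0)}}\,\bigl(\widehat{\spec}-\spec\bigr)\to G .
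\]
\item[(c)] If $\E[\Tfn]\to\infty$, then
\[
 \frac{\Tfn-\E[\Tfn]}{\sqrt{nv(\Tfn)}}\to G\qquad\text{and}\qquad
 \rho\sqrt{\frac n{v(S_1)}}\,\bigl(\widehat{\sens}-\sens\bigr)\to G .
\]
\item[(d)] If the mean of $\Tfp$ or of $\Tfn$ has a finite limit, then that count converges to the Poisson distribution with this mean.
\end{enumerate}
For $T$, $\Tfp$ and $\Tfn$, all moments converge as well.
\end{theorem}

Thus the limit laws have light tails whenever the compression ratio $q/m$ is much larger than $\log q$. Heavy tails, as anticipated in \cite{ST20}, occur as soon as this condition is dropped.

\begin{theorem}\label{thm:lognormal}
Fix $\lambda,c>0$ and $\pfp,\pfn\in[0,1)$. Consider $(q^2,q,m)$-multipools with $q\to\infty$, $m=o(q)$ and $\rho=\lambda/q$. Write $\delta=m\gamma_1-z\sqrt{m\gamma_1(1-\gamma_1)}$, and suppose that $0<z\le\frac12\sqrt{\log q}$ and $z^2m/q\to c$. Put
\[
 \gamma=(1-\pfp)e^{-(1-\pfn)\lambda},\qquad \tau=(1-\pfn)\sqrt{\frac{c\lambda\gamma}{1-\gamma}} .
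\]
Then the sequence is balanced, and
\[
 \frac{\Tfp}{\E[\Tfp]}\to e^{\tau G-\tau^2/2}\ \text{ in distribution},\qquad
 \frac{\Var[\Tfp]}{nv(\Tfp)}\to\frac{e^{\tau^2}-1}{\tau^2}>1 .
\]
\end{theorem}

\begin{remark}
Such multipools exist for all prime powers $q$ \cite[Theorem 4]{ST20}. For every sequence $m=o(q)$ with $m\ge c_0q/\log q$, $c_0>0$, we can choose an integer $\delta$ with $z^2\sim c_0q/(5m)$, and Theorem~\ref{thm:lognormal} applies. So the condition $m=o(q/\log q)$ cannot be weakened in Theorem~\ref{thm:variance} or in Theorem~\ref{thm:limit}.
\end{remark}

\section{Bounding the variance}\label{sec:variance}

This section proves Theorem~\ref{thm:finite}. We call the independent variables $X_i$ and $U_a$ \emph{coordinates}, and identify $X_i$ with the item $i$. For a pool $a\ni j$, the \emph{arm} of $j$ along $a$ consists of $U_a$ and the items of $a\setminus\{j\}$. The $m$ arms of $j$ are disjoint. Together with $j$ they form the set $\Lambda_j$ of coordinates on which $f_j$ depends.

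Fix $j$. For $a\ni j$, let $\chi_a^x$ be $W_a-\beta_x$, evaluated with $X_j$ set to $x$. It is a centred function of the arm, with variance $\beta_x(1-\beta_x)$.

\begin{lemma}\label{lem:arm}
Let $\zeta=1+\rho(1-\rho)(1-\pfn)^2/\alpha^2$. If $\cE$ is generated by $d$ items of $a\setminus\{j\}$, then
\begin{equation}\label{eq:arm}
 \|\E[\chi_a^x\mid\cE]\|_2^2=\beta_x^2(\zeta^d-1)\le\frac d{q-1}\,\beta_x(1-\beta_x).
\end{equation}
If $\E_i$ averages over a single item $i\in a\setminus\{j\}$, then
\begin{equation}\label{eq:influence}
 \|\chi_a^x-\E_i\chi_a^x\|_2^2\le\frac{1+q\rho}{q-1}\,\beta_x(1-\beta_x).
\end{equation}
\end{lemma}

\begin{proof}
The conditional expectation is $\beta_x\bigl(\prod_i(\pfn^{X_i}/\alpha)-1\bigr)$, with the product over the $d$ items. This gives the identity in \eqref{eq:arm}. The resulting function of $d$ is convex, vanishes at $0$, and is at most $\Var[\chi_a^x]$ at $q-1$, which gives the inequality.

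The left side of \eqref{eq:influence} equals $\rho(1-\rho)(1-\pfn)\beta_x/\alpha\le(1-\alpha)\beta_x$. From $\alpha^{q-1}\le(1+(q-1)(1-\alpha))^{-1}$ we get $1-\beta_x\ge(q-1)(1-\alpha)/(1+q\rho)$.
\end{proof}

Recall the Hoeffding decomposition \cite[Section 8.3]{OD14}. A square integrable function $R$ of the coordinates is a sum $\sum_SR_S$ over sets of coordinates, with $\E[R\mid\Lambda]=\sum_{S\subseteq\Lambda}R_S$ for all $\Lambda$. Components belonging to different sets are orthogonal, also for different functions.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\emph{Step 1: the main term.} With $A$ running through the sets of pools containing $j$, multilinear expansion gives
\begin{equation}\label{eq:walsh}
 f_j=\sum_x\one\{X_j=x\}\sum_Ab_{|A|,x}\prod_{a\in A}\chi_a^x .
\end{equation}
Let $R_j$ be the part with $|A|\ge2$. Then $\|R_j\|_2^2=v_3$, and $R_{j,S}\ne0$ only if $S\subseteq\Lambda_j$ and $S$ meets at least two arms of $j$. We have $F=H+\sum_jR_j$ with
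\[
 H=\sum_j\mu_{X_j}+\sum_aH_a,\qquad H_a=\sum_{j\in a}b_{X_j}(W_a-\beta_{X_j}).
\]
For distinct $i,j\in a$ we have $\E[W_a\mid X_j=x,X_i=y]=\gamma_2\pfn^{x+y}$. Hence $\E[H_a\mid X_i]=D(X_i-\rho)$, and expanding the square gives $\frac mq\E[H_a^2]=v_2+m\rho(1-\rho)D^2$. Put $H_a'=H_a-D\sum_{i\in a}(X_i-\rho)$. Then $\frac mq\|H_a'\|_2^2=v_2$ and
\begin{equation}\label{eq:H}
 H-\E[H]=(\mu_1-\mu_0+mD)\sum_i(X_i-\rho)+\sum_aH'_a .
\end{equation}
The summands are orthogonal because two pools share at most one item. So $\Var[H]=n(v_1+v_2)$.

The first sum in \eqref{eq:H} is also orthogonal to all $R_j$, which proves the lower bound in \eqref{eq:crude}. A non-empty set $S$ lies in $\Lambda_j$ for at most $m(q-1)+1$ items $j$. Applying the Cauchy--Schwarz inequality to each $F_S=\sum_jf_{j,S}$ proves the upper bound.

\emph{Step 2: shared components.} Say that $j'\ne j$ \emph{competes with $j$ for $S$} if $S\subseteq\Lambda_{j'}$ and at least one of $j\notin S$ and $j'\in S$ holds. Let $c_j(S)$ be the number of such $j'$. We claim that
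\begin{equation}\label{eq:compete}
 \sum_Sc_j(S)\|R_{j,S}\|_2^2\le\varepsilon .
\end{equation}
The left side is at most
\begin{equation}\label{eq:twosums}
 \sum_{j'\ne j}\bigl\|\E[R_j\mid\Lambda_{j'}\setminus\{j\}]\bigr\|_2^2
 +\sum_{j'\ne j}\bigl\|(1-\E_{j'})\E[R_j\mid\Lambda_{j'}]\bigr\|_2^2 .
\end{equation}
Under these projections, the terms of \eqref{eq:walsh} with different $A$ stay orthogonal. So fix $A$ with $|A|=k\ge2$. Let $r_a(j')$ be the proportion of items of $a\setminus\{j\}$ which lie in $\Lambda_{j'}$. It is $1$ if $j'\in a$. Otherwise it is at most $u$, since each pool through $j'$ meets $a$ at most once. By \eqref{eq:arm} and the triangle inequality in $x$, the contribution of $A$ to the first sum in \eqref{eq:twosums} is at most
\[
 \binom mk^{-1}\Bigl(\sum_x\pi_x\sqrt{w_{k,x}}\Bigr)^2\sum_{j'\ne j}\prod_{a\in A}r_a(j').
\]
Pick $a_1\in A$. Double counting gives $\sum_{j'\ne j}r_{a_1}(j')=m(q-1)$. The product is at most $u^{k-1}$ for the $(k-1)(q-1)$ items $j'$ in the other pools of $A$, and at most $u^{k-1}r_{a_1}(j')$ for all remaining $j'$. So the sum over $j'$ is at most $2m(q-1)u^{k-1}$.

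In the second sum in \eqref{eq:twosums}, only the $k(q-1)$ items $j'$ in a pool of $A$ contribute, and for them $j\in\Lambda_{j'}$. We use \eqref{eq:influence} for that pool and \eqref{eq:arm} for the others. The contribution of $A$ is then at most $\binom mk^{-1}k(1+q\rho)u^{k-1}\sum_x\pi_xw_{k,x}$. Summation over $A$ proves \eqref{eq:compete}.

\emph{Step 3: conclusion.} Write $F=F'+F''$, where $F''$ is the sum of all $R_{j,S}$ with $c_j(S)\ge1$. If $R_{j,S}$ and $R_{j',S}$ are non-zero and $j\ne j'$, then one of the two items competes with the other. If $R_{j,S}\ne0$ and $S$ consists of coordinates of one pool $a$, then $j\notin a$, because $S$ meets two arms of $j$, and so every item of $a$ competes with $j$. Hence the $R_{j,S}$ with $c_j(S)=0$ are orthogonal to each other and to $H$. By \eqref{eq:compete},
\[
 n(v-\varepsilon)\le\Var[F']\le nv .
\]
For fixed $S$, let $J$ be the set of $j$ with $R_{j,S}\ne0$ and $c_j(S)\ge1$. Any two members of $J\cap S$ compete with each other, and so do any two members of $J\setminus S$. Thus $\sum_{j\in J}1/c_j(S)\le4$, and by Cauchy--Schwarz
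\[
 \Bigl\|\sum_{j\in J}R_{j,S}\Bigr\|_2^2\le4\sum_{j\in J}c_j(S)\|R_{j,S}\|_2^2 .
\]
Therefore $\Var[F'']\le4n\varepsilon$, and \eqref{eq:finite} follows from the triangle inequality.
\end{proof}

\section{Asymptotics of the variance}\label{sec:asymptotics}

Here we prove Theorem~\ref{thm:variance}. The first lemma is a form of hypercontractivity, cf.\ \cite{AG76} and \cite[Chapters 9 and 10]{OD14}. We include the short proof.

\begin{lemma}\label{lem:hyper}
For $\eta\in(0,\frac12]$ and $r\ge2$ there is $C\ge1$ with the following property. Let $\Gamma_1,\dots,\Gamma_M\in[0,1]$ be independent with mean $\beta\in[\eta,1-\eta]$ and variance at most $s$. Given $\Gamma$, let $W_1,\dots,W_M$ be independent Bernoulli variables with means $\Gamma_i$. Then every non-zero $h\colon\{0,1\}^M\to[-1,1]$ satisfies
\[
 \|\E[h(W)\mid\Gamma]\|_r\le(\E|h(W)|)^{1-Cs}.
\]
\end{lemma}

\begin{proof}
If $1-Cs\le1/r$, this follows from Jensen's inequality. Otherwise let $r'=1/(1-Cs)\in[1,r)$. It suffices to show $\|\E[h\mid\Gamma]\|_r\le\|h\|_{r'}$ for all $h\ge0$. By Minkowski's integral inequality this property passes to products, so let $M=1$. Normalise $h=1+b(W_1-\beta)$, where $|b|\le1/\eta$. Taylor's formula gives $\log\|\E[h\mid\Gamma]\|_r\le C_1b^2s$ with $C_1=C_1(\eta,r)$. The inequalities of Jensen and Pinsker give
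\[
 \log\|h\|_{r'}\ge(1-1/r')\E[h\log h]\ge2Cs\,b^2\beta^2(1-\beta)^2 .
\]
It remains to choose $C$ large.
\end{proof}

Let $0\ne\psi\colon\{0,\dots,M\}\to[-1,1]$, and define $w_k(\psi)$ as in \eqref{eq:w} with $M,\beta,\psi$ in place of $m,\beta_x,g_x$. Take $r=2$ and $\Gamma_i=\beta+\sqrt s(W_i'-\beta)$, with independent Bernoulli variables $W_i'$ of mean $\beta$. The expansion \eqref{eq:walsh} turns the lemma into
\begin{equation}\label{eq:level}
 \sum_ks^kw_k(\psi)\le\bigl(\E|\psi(\Bin(M,\beta))|\bigr)^{2-2Cs},\qquad0\le s\le1 .
\end{equation}

From now on we consider a balanced sequence. There is $\eta>0$ such that $\beta_0\in[\eta,1-\eta]$ for large $q$, and the same holds for $\beta_1$ if $\pfn>0$. If $\pfn=0$, we replace $g_1$ by the constant $g_1(0)$, which changes none of $F$, $v_i$, $\varepsilon$. Call $x$ \emph{active} if $g_x$ is not constant. For our five statistics, an active $g_x$ is, up to sign and an additive constant, the indicator of a binomial tail of probability $p_x$. So \eqref{eq:level} gives
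\begin{equation}\label{eq:levelx}
 \sum_{k\ge1}s^kw_{k,x}\le p_x^{2-2Cs},\qquad\text{in particular}\qquad
 \sum_{k\ge1}\ell_x^{-k}w_{k,x}\lesssim p_x^2 .
\end{equation}

\begin{lemma}\label{lem:order}
Let $F\in\{T,\Tfp,\Tfn,S_0,S_1\}$. With sums over the active $x$, put $P_*=\sum_xP_x$ and $V=mq\sum_x\ell_xP_x^2$. Then
\begin{equation}\label{eq:parts}
 \rho m^2D^2\asymp V,\qquad v_2\lesssim V/m,\qquad v_3\le P_* .
\end{equation}
Furthermore, $v\asymp\rho+P_*+V$ for $F=T$, and $v\asymp P_*+V$ in the other four cases.
\end{lemma}

\begin{proof}
We first show that for active $x$
\begin{equation}\label{eq:b}
 |b_x|=\Prob(\Bin(m-1,\beta_x)=\delta)\asymp p_x\sqrt{\ell_x/m}.
\end{equation}
The upper bound is the term $k=1$ in \eqref{eq:levelx}. For the lower bound let $x=0$ and $B\sim\Bin(m,\beta_0)$. The case $x=1$ follows in the same way after the reflection $B\mapsto m-B$. Put $y=\E[m\beta_0-B\mid B\le\delta]$. De Moivre's identity for the truncated binomial mean reads $p_0y=m\beta_0(1-\beta_0)|b_0|$. The atoms of $B$ are $O(m^{-1/2})$ and $1-p_0\ge1/K$, so
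\[
 y=(1-p_0)\bigl(\E[B\mid B>\delta]-\E[B\mid B\le\delta]\bigr)\ge\E[(B-\delta)_+]\gtrsim\sqrt m .
\]
Since $0\le m\beta_0-y\le\delta$, the usual lower bound for binomial tails from Stirling's formula gives $p_0\ge\Prob(B\le m\beta_0-y)\gtrsim e^{-O(y^2/m)}$. Hence $\ell_0\lesssim y^2/m$, which proves \eqref{eq:b}.

Both states are active only for $T$, and then $b_0,b_1<0$. So \eqref{eq:b} gives $\rho m^2D^2\asymp V$. Using $q\pi_x\gtrsim1$, we also get
\[
 v_2\le\frac mq\E\Bigl[\Bigl(\sum_{j\in a}|b_{X_j}|\Bigr)^2\Bigr]\lesssim mq\Bigl(\sum_x\pi_x|b_x|\Bigr)^2\lesssim\frac Vm
\]
and $\sum_x\pi_xw_{1,x}\lesssim V/m$. As $\sum_{k\ge1}w_{k,x}=p_x(1-p_x)$ for active $x$, it follows that $v_3\le P_*\lesssim v_3+V$. This proves \eqref{eq:parts}. It remains to examine $\mu_1-\mu_0$ and to exclude cancellation in $v_1$.

For $S_0$ and $S_1$ we have $\mu_1-\mu_0=0$. For $\Tfp$ we have $|\mu_1-\mu_0|=p_0$ and $m|D|\gtrsim qp_0$. In these three cases $v_1\asymp V$.

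For $\Tfn$ we have $\mu_1-\mu_0=p_1$, so $v_1\lesssim P_1+V$. Since $m|D|\gtrsim\sqrt m\,p_1$, there is a constant $m_0$ such that $v_1\gtrsim V$ for $m>m_0$. For $2\le m\le m_0$ we use $|b_{m,1}|=\binom{m-1}\delta\ge1$ to obtain $v_3\ge\rho w_{m,1}\gtrsim\rho\gtrsim V$.

For $T$, both $D$ and $\mu_1-\mu_0=1-p_0-p_1$ are non-negative, so $V\lesssim v_1\lesssim\rho+V$. Since $\beta_0-\beta_1\gtrsim1$, Chebyshev's inequality gives $\min\{p_0,p_1\}\lesssim1/m$. Thus $\mu_1-\mu_0\ge1/(2K)$ if $m$ exceeds a constant. For bounded $m$ we have $V\gtrsim q$. In both cases
\begin{equation}\label{eq:v1T}
 v_1(T)\asymp\rho+V .\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:variance}]
By Theorem~\ref{thm:finite} and Lemma~\ref{lem:order}, it suffices to show $\varepsilon\lesssim v\,m(\log q)/q$. As $u=m/(q-1)\to0$,
\[
 \varepsilon\lesssim uv_3+\sum_{x\text{ active}}q^2\pi_x^2\sum_{k\ge2}u^kw_{k,x}.
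\]
If $\ell_x\le10\log q$, then $u\ell_x\le1$. By the second bound in \eqref{eq:levelx}, the term of $x$ is then $\lesssim q^2(u\ell_x)^2P_x^2\lesssim V m\ell_x/q$. If $\ell_x>10\log q$, the first bound in \eqref{eq:levelx} with $s=u$ shows that this term is at most $q^2\pi_x^2p_x^{3/2}\lesssim q^{-3}P_x$. Since $P_*+V\lesssim v$, the claim follows.
\end{proof}

\section{Cumulants and limit laws}\label{sec:cumulants}

We turn to Theorem~\ref{thm:limit}. Fix a balanced sequence and an integer $r\ge2$. Constants may now depend on $r$, and $C$ may change from line to line. We write $\kappa_r$ for the $r$th cumulant.

\begin{proposition}\label{prop:cumulants}
Let $F$ be as in \eqref{eq:F} with $|g_x|\le1$. Put $\bar p_x=\E|g_x(\Bin(m,\beta_x))|$ and $P=\sum_x\pi_x\bar p_x$. Let $\ell\ge1$ satisfy $\ell\ge\log(e/\bar p_x)$ whenever $\bar p_x>0$. Then
\[
 |\kappa_r(F)-n\kappa_r(f_1)|\lesssim nP(\Theta+\Theta^{r-1}),\qquad\text{where }\Theta=mq\ell P\,e^{Cm\ell/q}.
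\]
\end{proposition}

The proof rests on the following lemma. Even if many items in each pool are revealed, every discrete derivative gains a factor
\[
 \theta=\min\{1,\sqrt{\ell/m}\}.
\]

\begin{lemma}\label{lem:smooth}
Set $X_j$ to a value $x$ with $\beta_x>0$. Select $m-t$ pools through $j$, where $0\le t\le\min\{m,2r\}$, and let $N'$ count the negative ones. Let $\cE$ be generated by $rm$ items other than $j$ from each selected pool. Let $g\colon\{0,\dots,m\}\to[-1,1]$, $\E|g(\Bin(m,\beta_x))|\le p\le1$ and $\ell\ge\log(e/p)$. Then for all integers $k,y\ge0$ with $k+y\le t$,
\[
 \bigl\|\E[\Delta^kg(y+N')\mid\cE]\bigr\|_r\lesssim p\,e^{Cm\ell/q}\theta^k .
\]
\end{lemma}

\begin{proof}
Let $h=\max_{0\le i\le t}|g(i+N')|$ and $\Psi=\E[h\mid\cE]$. Every atom of $\Bin(t,\beta_x)$ is at least $\eta^t$, so $\E[h]\le\eta^{-t}p$. By \eqref{eq:arm}, the conditional probability that a selected pool is negative has variance $O(m/q)$. Lemma~\ref{lem:hyper} gives
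\begin{equation}\label{eq:Psi}
 \|\Psi\|_{2r}\lesssim p^{1-Cm/q}\le p\,e^{Cm\ell/q}.
\end{equation}
Since $|\Delta^kg(y+N')|\le2^kh$, this settles the case $\theta=1$.

Let $M$ be the number of selected pools in which no revealed item is infected. Given $\cE$, they are negative independently with probability $\beta'=\beta_x\alpha^{-rm}\in[\eta/2,1-\eta/2]$. Let $N''$ count the negative ones among the other selected pools, and put $\psi(i)=\E[g(y+i+N'')\mid\cE]$ for $0\le i\le M+k$. For fixed revealed states, $\E|\psi(\Bin(M+k,\beta'))|\le\Psi$. The $k$th term of \eqref{eq:level}, with $s=1/(2C\ell)$, therefore yields
\[
 \bigl|\E[\Delta^kg(y+N')\mid\cE]\bigr|=\bigl|\E[\Delta^k\psi(\Bin(M,\beta'))]\bigr|
 \lesssim\Bigl(\frac\ell{M+1}\Bigr)^{k/2}\Psi^{1-1/(2\ell)} .
\]
The variable $M$ is binomial with $m-t$ trials and success probability $(1-\rho)^{rm}\ge\frac12$. So $\E[M!/(M+i)!]\le2^i(m-t)!/(m-t+i)!$ for all $i$, and hence $\|(M+1)^{-k/2}\|_{2r}\lesssim m^{-k/2}$. We conclude by H\"older's inequality, \eqref{eq:Psi} and $p^{-1/(2\ell)}\le\sqrt e$.
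\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cumulants}]
The difference $\kappa_r(F)-n\kappa_r(f_1)$ is the sum, over all non-constant tuples $(j_1,\dots,j_r)$, of the joint cumulants
\begin{equation}\label{eq:joint}
 \sum_{\cP}\mu(\cP)\prod_{B\in\cP}\E\Bigl[\prod_{l\in B}f_{j_l}\Bigr],\qquad
 \mu(\cP)=(-1)^{|\cP|-1}(|\cP|-1)! .
\end{equation}
Here $\cP$ runs through the partitions of $\{1,\dots,r\}$. Write $\wedge$ for the common refinement. We use Weisner's theorem \cite[Corollary 3.9.3]{Sta12} in the following form: if the partition $\cS$ has more than one block, then
\begin{equation}\label{eq:weisner}
 \sum_\cP\mu(\cP)\,\phi(\cP\wedge\cS)=0\qquad\text{for every function }\phi .
\end{equation}

\emph{Step 1: expansion.} Fix the tuple and call its $d\ge2$ distinct items \emph{centres}. Join two centres if they share a pool. The components of this graph induce a partition $\cS_0$ of $\{1,\dots,r\}$, with $d_0$ blocks, say.

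Given $\cP$, split each of its blocks according to the value of $j_l$, and call the pieces \emph{slots}. A slot $c$ has a centre $j_c$, and we give it its own copy $\omega^c$ of the coordinates in $\Lambda_{j_c}$. For a coordinate $\nu$ and a partition $\cP'$ whose blocks are unions of slots, let $Q_\nu^{\cP'}$ be the following law of the copies of $\nu$: each has the original distribution, copies in one block of $\cP'$ coincide, and different blocks are independent. The product in \eqref{eq:joint} is the integral of $\prod_cf_{j_c}(\omega^c)^{|c|}$ against $\bigotimes_\nu Q_\nu^\cP$.

If $\nu$ is a centre or one of the $U_a$, all slots with a copy of $\nu$ lie in one block of $\cS_0$, so that $Q_\nu^\cP=Q_\nu^{\cP\wedge\cS_0}$. We go through the remaining items $i$ in increasing order and keep a current partition $\cS$, initially $\cS_0$. Let $\partial$ be the signed measure with mass $1$ at $1$ and $-1$ at $0$, and let $\pi=(\pi_0,\pi_1)$. For sets $J$ of slots with a copy of $i$, the measures $\partial^{\otimes J}\otimes\pi^{\otimes J^c}$ form the basis dual to the functions $\prod_{c\in J}(\omega^c_i-\rho)$. Hence
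\begin{equation}\label{eq:step}
 Q_i^\cP=Q_i^{\cP\wedge\cS}+\sum_J\lambda_J\,\partial^{\otimes J}\otimes\pi^{\otimes J^c},\qquad
 \lambda_J=\int\prod_{c\in J}(\omega_i^c-\rho)\,d\bigl(Q_i^\cP-Q_i^{\cP\wedge\cS}\bigr).
\end{equation}
We have $|\lambda_J|\le4\rho$, and $\lambda_J=0$ unless $J$ meets at least two blocks of $\cS$. In the first term of \eqref{eq:step} we keep $\cS$. In the term of a set $J$ meeting several blocks, we merge these blocks and call $i$ a \emph{link}. Then we proceed to the next item.

This writes the product in \eqref{eq:joint} as a sum of terms indexed by the links $i_1<\dots<i_h$ and their sets $J_1,\dots,J_h$, where $0\le h\le d_0-1$. The sum of all terms with final partition $\cS$ depends on $\cP$ only through $\cP\wedge\cS$. Indeed, $\cP\wedge\cS$ determines the slots and all measures that occur. It also determines the coefficients, because each $J_l$ lies within a block of $\cS$. By \eqref{eq:weisner}, we may discard all terms whose final partition has more than one block.

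\emph{Step 2: the size of a term.} For a slot $c$, let $k_c$ be the number of pools through $j_c$ which contain a link $i_l$ with $c\in J_l$. We claim that the term is, in absolute value,
\begin{equation}\label{eq:term}
 \lesssim\rho^hP^de^{Cm\ell/q}\,\theta^{\sum_ck_c}.
\end{equation}
The coefficients supply the factor $\rho^h$. Call a pool through a centre $j$ \emph{special} for $j$ if it contains a link or another centre, and \emph{ordinary} otherwise. The number $t_j$ of special pools is at most $2r$. In an ordinary pool, at most $(r-1)m$ items other than $j$ lie in $\Lambda_{j'}$ for another centre $j'$. Extend them to a set of exactly $rm$ items other than $j$, called \emph{revealed}. Call the remaining coordinates of this arm \emph{hidden}.

Only slots with centre $j$ have copies of these hidden coordinates. Such slots lie in different blocks of $\cP$, so the copies are independent. The measures at the links are also products over the slots. Thus the integral over all hidden coordinates and links factorises over the slots.

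Consider the factor of a slot $c$, and let $x_c$ be the state of $j_c$ in $\omega^c$. Different special pools contain disjoint sets of links. The outcome of each special pool is therefore integrated against its own signed measure on $\{0,1\}$, of total variation at most $2^r$. For the $k_c$ pools described above, this measure has total mass zero, so it is a multiple of $\partial$. Whatever the other coordinates of the special pools are, the factor is thus bounded by a constant times
\begin{equation}\label{eq:factor}
 \sum_{y=0}^{t_{j_c}-k_c}\bigl|\E[\Delta^{k_c}(g_{x_c}^{|c|})(y+N')\mid\cE]\bigr| ,
\end{equation}
where $N'$ counts the negative ordinary pools and $\cE$ is generated by their revealed items in $\omega^c$.

Revealed items are neither centres nor links. So they are independent of $(x_c)_c$ and have their original joint law within each slot. By Lemma~\ref{lem:smooth}, for fixed $x_c$ the $L^r$ norm of \eqref{eq:factor} is $\lesssim\bar p_{x_c}e^{Cm\ell/q}\theta^{k_c}$. If $\beta_{x_c}=0$ or $\bar p_{x_c}=0$, then $g_{x_c}$ is constant and this bound is trivial. We apply H\"older's inequality to the at most $r$ slots and then average over $(x_c)_c$. Keeping one slot for each centre shows $\E[\prod_c\bar p_{x_c}]\le P^d$. This proves \eqref{eq:term}.

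\emph{Step 3: summation.} Add the links as vertices to the graph on the centres, joining $i_l$ to the centres of the slots in $J_l$. For the terms that we kept, this graph is connected. Choose a spanning tree, rooted at $j_1$, which contains a spanning tree of each of the $d_0$ original components. Then $d-d_0$ centres have a centre as parent, $d_0-1$ centres have a link as parent, and every link has a centre as parent. A tree edge between a centre $j$ and a link \emph{marks} the pair $(j,a)$, where $a$ is their common pool. There are at most $\sum_ck_c$ distinct marked pairs, so \eqref{eq:term} contains a factor $\theta$ for each of them.

The number of possibilities for the equalities among the $j_l$, for $\cP$, for the sets $J_l$ and for the abstract tree is bounded in terms of $r$. Fix these data and choose the vertices one at a time, moving away from the root.
\begin{itemize}
\item The root has $n$ possible values.
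\item A centre whose parent is a centre has at most $mq$ values.
\item A centre whose parent is a link has at most $mq$ values and creates a new marked pair. It contributes $mq\theta$.
\item A link with parent $j$ lies in one of at most $r$ pools already marked at $j$, or it creates a new marked pair. With its factor $\rho$, it contributes at most $(r+m\theta)q\rho\lesssim m\theta$.
\end{itemize}
Since $1\le m\theta\le\sqrt{m\ell}$ and $h\le d_0-1$, the terms with $d$ centres sum to at most a constant times
\[
 nP^de^{Cm\ell/q}(mq)^{d-d_0}(m^2\theta^2q)^{d_0-1}\le nP^de^{Cm\ell/q}(mq\ell)^{d-1}\le nP\,\Theta^{d-1}.
\]
Summing over $2\le d\le r$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Normal and Poisson laws are determined by their moments, so convergence of the cumulants implies convergence in distribution. By Theorem~\ref{thm:variance} we may normalise by $\sigma=\sqrt{\Var[F]}$.

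Let $x=0$ and $F\in\{\Tfp,S_0\}$, or let $x=1$ and $F\in\{\Tfn,S_1\}$. In Proposition~\ref{prop:cumulants} we have $\bar p_{1-x}=0$ and $\bar p_x\in\{p_x,2p_x(1-p_x)\}$. So $P\asymp P_x$, and we can take $\ell=\ell_x+O(1)$ with $\ell\ge\ell_x$. If $\ell_x\le10\log q$, then $\Theta\lesssim mq\ell_xP_x$. Otherwise $mq\ell_xP_x\lesssim\Theta\lesssim q^2\ell_xe^{-\ell_x/2}=o(1)$. With Lemma~\ref{lem:order} and $n\ge q^2/2$, we obtain in both cases
\[
 1+\Theta\lesssim\frac{\sigma^2}{nP_x},\qquad
 \frac{\sigma^2}{(nP_x)^2}\lesssim\frac1{nP_x}+\frac{m\log q}q .
\]
Since $|\kappa_r(f_1)|\lesssim P$, the proposition gives
\[
 \frac{|\kappa_r(F)|}{\sigma^r}\lesssim\frac{nP_x(1+\Theta)^{r-1}}{\sigma^r}\lesssim\Bigl(\frac1{nP_x}+\frac{m\log q}q\Bigr)^{(r-2)/2}.
\]
If $nP_x\to\infty$, this tends to zero for all $r\ge3$. Also $n_x/(n\pi_x)\to1$ in probability, because $n\rho\gtrsim q$. This proves (b) and (c).

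If $nP_x$ converges, then $P_x=O(q^{-2})$, and $\Theta\to0$ in both of the above cases. For $\Tfp$ and $\Tfn$, the variable $f_1$ is Bernoulli, so $\kappa_r(f_1)=P_x+O(P_x^2)$. Hence every cumulant of $F$ tends to $\lim nP_x$, which proves (d).

For (a) we pass to a subsequence along which $m$ is constant or tends to infinity. If $m$ is constant, then $\sigma^2\asymp nq$, and the proposition with $\ell=O(1)$ gives $|\kappa_r(T)|/\sigma^r=O((q/n)^{(r-2)/2})\to0$ for $r\ge3$. If $m\to\infty$, then \eqref{eq:v1T} gives $v_1\gtrsim\sqrt{\rho V}\gtrsim\sqrt m\,P_*$. By \eqref{eq:parts}, $v_2+v_3=o(v_1)$, so $\sigma^2\sim nv_1$. Thus $T-\E[T]$ differs by $o(\sigma)$ in $L^2$ from the first sum in \eqref{eq:H}. This sum is a multiple of $n_1-n\rho$, which is asymptotically normal.

It remains to bound the moments of $(T-\E[T])/\sigma$. For $F\in\{\Tfp,\Tfn\}$, the estimates above give $|\kappa_r(F)|\lesssim\Var[F](1+\Var[F])^{(r-2)/2}$, and hence $\|F-\E[F]\|_r\lesssim1+\sqrt{\Var[F]}$ for even $r$. Also $\|n_1-n\rho\|_r\lesssim\sqrt{n\rho}$. As $T=n_1+\Tfp-\Tfn$, Theorem~\ref{thm:variance} yields $\|T-\E[T]\|_r\lesssim\sigma$. So the moments in (a) converge too.
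\end{proof}

\section{Heavy tails at large multiplicity}\label{sec:lognormal}

Finally we prove Theorem~\ref{thm:lognormal}. In this regime a typical fluctuation of the number of infected items changes $\Tfp$ by a constant factor. The same mechanism produces lognormal limits in random graphs \cite{Jan94}.

\begin{proof}[Proof of Theorem~\ref{thm:lognormal}]
Let $\bar\Phi(z)=\Prob(G\ge z)$. The assumptions imply $z\to\infty$ and $m\gtrsim q/\log q$, with constants now depending on $\lambda$ and $c$. Since $\bar\Phi(z)\sim e^{-z^2/2}/(\sqrt{2\pi}z)$, we have
\begin{equation}\label{eq:BE}
 m^{-1/2}=o(\bar\Phi(z)^2).
\end{equation}
The Berry--Esseen theorem gives $p_0\sim\bar\Phi(z)$, so $\spec\to1$ and $\E[\Tfp]\to\infty$. Also $\sens\to1$, because $\delta/m\to\gamma$ and $\beta_1\to\pfn\gamma$. Thus the sequence is balanced.

\emph{Step 1: a change of prevalence.} Let $\rho'=\rho(1+\tau/\sqrt{\lambda q})$, and let $L$ be the likelihood ratio of the states under $\rho'$ with respect to $\rho$. As $n\rho=\lambda q$, the central limit theorem for $n_1$ gives $L\to e^{\tau G-\tau^2/2}$ in distribution. Moreover,
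\[
 \E[L^2]=\Bigl(1+\frac{(\rho'-\rho)^2}{\rho(1-\rho)}\Bigr)^n\to e^{\tau^2}.
\]
Passing from $\rho$ to $\rho'$ multiplies $\gamma_1$ by $1-(1+o(1))(1-\pfn)\tau\sqrt{\lambda/q}$. With $\delta$ unchanged, this replaces $z$ by $z'=z-(1+o(1))\tau^2/z$. By the Berry--Esseen theorem again,
\[
 \frac{\E[L\Tfp]}{\E[\Tfp]}\sim\frac{\bar\Phi(z')}{\bar\Phi(z)}\to e^{\tau^2}.
\]

\emph{Step 2: the second moment.} Let $j\ne j'$. Discard one pool at each of the two items, namely the common pool if there is one. Let $I_j$ indicate that at most $\delta$ of the other $m-1$ pools through $j$ are negative when $X_j$ is set to $0$, and define $I_{j'}$ likewise. Then $f_jf_{j'}\le I_jI_{j'}$. The common coordinates of $I_j$ and $I_{j'}$ are items, at most $m$ in each arm. Conditioning on them and using Cauchy--Schwarz, we find
\[
 \E[f_jf_{j'}]\le\|\E[I_j\mid\cE]\|_2^2=\Prob(N\le\delta,\ N'\le\delta).
\]
Here $\cE$ is generated by exactly $m$ items from each retained arm, and $N,N'$ are conditionally independent copies of the number of negative retained pools. By \eqref{eq:arm}, $(N,N')$ is a sum of $m-1$ independent, identically distributed pairs of Bernoulli variables with mean $\gamma_1$ and correlation
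\[
 s=\frac{\gamma_1(\zeta^m-1)}{1-\gamma_1}\sim\frac{\tau^2}{z^2}\to0 .
\]
By the bivariate Berry--Esseen theorem for convex sets \cite{Saz68}, the last probability is $\Prob(G_1\ge z,G_2\ge z)+O(m^{-1/2})$, for a standard normal pair with correlation $s$. Its density at $(y_1,y_2)$ is at most $(2\pi)^{-1}(1-s^2)^{-1/2}\exp\bigl(-(y_1^2+y_2^2)/(2+2s)\bigr)$. With \eqref{eq:BE} we get, uniformly in $j\ne j'$,
\[
 \E[f_jf_{j'}]\le(1+o(1))\,\bar\Phi\bigl(z/\sqrt{1+s}\bigr)^2=(e^{\tau^2}+o(1))\,p_0^2 .
\]
The diagonal terms sum to $\E[\Tfp]=o(\E[\Tfp]^2)$. Hence $\E[\Tfp^2]\le(e^{\tau^2}+o(1))\E[\Tfp]^2$.

\emph{Step 3: conclusion.} The two steps show that
\[
 \E\Bigl[\Bigl(\frac{\Tfp}{\E[\Tfp]}-L\Bigr)^2\Bigr]\le e^{\tau^2}-2e^{\tau^2}+e^{\tau^2}+o(1)\to0 .
\]
This gives the lognormal limit and $\Var[\Tfp]/\E[\Tfp]^2\to e^{\tau^2}-1$.

On the other hand, $z=o(m^{1/6})$, so the local de Moivre--Laplace theorem gives $|b_0|\sim zp_0/\sqrt{m\gamma(1-\gamma)}$. Therefore
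\[
 \frac{nv_1}{\E[\Tfp]^2}\sim\frac{\rho\,m^2q^2(1-\pfn)^2\gamma^2b_0^2}{np_0^2}\to\tau^2 .
\]
By Lemma~\ref{lem:order} and its proof, $v_2\lesssim v_1/m$ and $nv_3\le\E[\Tfp]$. So $nv/\E[\Tfp]^2\to\tau^2$, and the theorem follows.
\end{proof}

\begin{thebibliography}{BLPC25}

\bibitem[AG76]{AG76} R.~Ahlswede and P.~G\'acs. Spreading of sets in product spaces and hypercontraction of the Markov operator. \emph{Ann. Probab.} 4 (1976), 925--939.

\bibitem[AJS19]{AJS19} M.~Aldridge, O.~Johnson and J.~Scarlett. Group testing: an information theory perspective. \emph{Found. Trends Commun. Inf. Theory} 15 (2019), 196--392.

\bibitem[BLPC25]{BLPC25} E.~Ben Yacoub, G.~Liva, E.~Paolini and M.~Chiani. Ensemble average analysis of non-adaptive group testing with sparse pooling graphs. 2025. arXiv:2507.20281.

\bibitem[CCJS11]{CCJS11} C.~L.~Chan, P.~H.~Che, S.~Jaggi and V.~Saligrama. Non-adaptive probabilistic group testing with noisy measurements: near-optimal bounds with efficient algorithms. 2011. arXiv:1107.4540.

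\bibitem[F\'er18]{Fer18} V.~F\'eray. Weighted dependency graphs. \emph{Electron. J. Probab.} 23 (2018). arXiv:1605.03836.

\bibitem[HL04]{HL04} F.~K.~Hwang and Y.~C.~Liu. A general approach to compute the probabilities of unresolved clones in random pooling designs. \emph{Probab. Engrg. Inform. Sci.} 18 (2004), 161--183.

\bibitem[Hoe48]{Hoe48} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19 (1948), 293--325.

\bibitem[Jan88]{Jan88} S.~Janson. Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. \emph{Ann. Probab.} 16 (1988), 305--312.

\bibitem[Jan94]{Jan94} S.~Janson. The numbers of spanning trees, Hamilton cycles and perfect matchings in a random graph. \emph{Combin. Probab. Comput.} 3 (1994), 97--126.

\bibitem[KS64]{KS64} W.~Kautz and R.~Singleton. Nonrandom binary superimposed codes. \emph{IEEE Trans. Inform. Theory} 10 (1964), 363--377.

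\bibitem[OD14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Pen67]{Pen67} O.~Penrose. Convergence of fugacity expansions for classical systems. In: \emph{Statistical Mechanics: Foundations and Applications}. Benjamin, 1967.

\bibitem[Saz68]{Saz68} V.~V.~Sazonov. On the multi-dimensional central limit theorem. \emph{Sankhy\=a Ser. A} 30 (1968), 181--204.

\bibitem[ST20]{ST20} C.~Schumacher and M.~T\"aufer. The statistics of noisy one-stage group testing in outbreaks. 2020. arXiv:2012.02101.

\bibitem[Sta12]{Sta12} R.~P.~Stanley. \emph{Enumerative Combinatorics}, Vol.~1, 2nd ed. Cambridge University Press, 2012.

\bibitem[TTS22]{TTS22} N.~Tan, W.~Tan and J.~Scarlett. Performance bounds for group testing with doubly-regular designs. 2022. arXiv:2201.03745.

\bibitem[YDJ22]{YDJ22} L.~Yu, F.~Daly and O.~Johnson. A negative binomial approximation in group testing. 2022. arXiv:2203.07803.

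\end{thebibliography}

\end{document}
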